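# On the exact sample size for perfect classification of high-dimensional data with an unknown order of variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Classifiers for high dimension, low sample size data are usually analyzed under the assumption that the variables are weakly dependent after some unknown permutation. A fixed training sample is then known to give perfect classification when the classes differ in their one-dimensional marginals. We determine the sample size needed when they differ only in their dependence. Each class is a finite-state hidden Markov process with full support, recorded at $d$ unknown time points. If some two-dimensional marginals differ, it is necessary and sufficient that the sample size $n$ diverges, however slowly. In all remaining cases there is a sharp threshold at $n=\gamma^*\log d$, and we give a formula for $\gamma^*$. Below the threshold, the misclassification probability of the best classifier tends to $1/2$, even if both processes are known. Above it, a single classifier that knows neither process is perfect. In an example with interactions of weak strength $\rho$ among $r$ consecutive variables, $\gamma^*\sim(r-2)/\{(r-1)\rho^2\}$, and this value is attained by patterns of $(r-1)^2$ variables.

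**Keywords** HDLSS data · Hidden Markov processes · Inter-point distances · Misclassification probability · Mixing sequences · Sharp threshold

## 1 Introduction

A classifier is called *perfect* if its misclassification probability tends to zero as the dimension $d$ grows. For high dimension, low sample size (HDLSS) data with weakly dependent variables, pairwise distances concentrate (Hall et al. 2005). Dutta and Ghosh (2016) used this fact to build nearest neighbor classifiers that are perfect, with a fixed training sample, when the classes differ in location or scale. Their assumption (A3) asks for mixing after *some* permutation of the variables, and their classifiers do not need to know that permutation. Roy et al. (2022) extended the conclusion to differences in one-dimensional marginals, and to differences within known groups of variables.

Much less is known when the classes differ only in their dependence and the order of the variables is not available. Example-6 of Dutta and Ghosh (2016) compares two autoregressive sequences with coefficients $0.5$ and $-0.5$. The Bayes risk tends to zero, yet the best misclassification rate they report at $d=500$ is about 26%. It is natural to ask whether such behavior is a defect of the classifiers or a limit of the data. They also leave open what happens when the sample size grows with $d$.

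If the order were known, one observation from each class would be enough, since one could compare frequencies of short words (Ryabko and Ryabko 2010). To see what remains without it, arrange $n$ training observations from each class and the test case as a matrix with $2n+1$ rows. The data then amount to the unordered collection of its $d$ columns. The training part of a column is a noisy address, because columns from nearby times are dependent. A classifier need not identify the neighbors of any column, since it can pool weak evidence over all tuples of columns.

In this article, we find how far this pooling can go for finite-state processes. The answer depends on the lowest order at which the two classes differ.

| Lowest order of the difference | Observations needed from each class |
|---|---|
| One-dimensional marginals | one |
| Two-dimensional marginals | any $n\to\infty$, and no bounded $n$ |
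| Three or more dimensions | $(\gamma^*+o(1))\log d$ |

The last line is our main result (Theorem 2). It gives the exact constant for every pair of processes in the model, and the two classes may share strong dependence of lower order.

## 2 Classes that differ in marginals of low order

Let $P_1\ne P_2$ be the laws of two stationary processes with values in a finite set $\mathcal A$. We make the following assumptions.

**(B1)** *Each process is a function of a stationary, irreducible and aperiodic Markov chain with finitely many states, and gives positive probability to every finite word.*

**(B2)** *The $d$ variables are the values of the process at times $t_1,\dots,t_d$, drawn without replacement from $\{1,\dots,T\}$. These times are unknown, and are the same for all observations. As $T\to\infty$, $\min\{d,T-d\}=T^{1-o(1)}$.*

Assumption (B1) covers Markov chains of any finite order with positive transition probabilities, hidden Markov models with positive emission probabilities, and many $m$-dependent processes. In (B2), the fraction of unrecorded times may tend to zero, for instance like $1/\log T$. Sorting the times gives the permutation required in (A3).

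Given the times, we observe independent vectors $\mathbf x_1,\dots,\mathbf x_n$ from class-1, $\mathbf y_1,\dots,\mathbf y_n$ from class-2, and a test case $\mathbf z$, which comes from either class with probability $1/2$. Let $\mathcal E_{n,d}$ be the smallest misclassification probability over all classifiers, including those that know $P_1$ and $P_2$.

If the one-dimensional marginals differ, the nearest neighbor rule applied to the vectors of letter frequencies is perfect with $n=1$, by the law of large numbers. For differences in pairs, we use another transformation of inter-point distances. Let $\delta_H$ be the Hamming distance, let $\ell=\lfloor n/2\rfloor$, and put

$$q(\mathbf z;\mathbf u,\mathbf u')=\delta_H(\mathbf z,\mathbf u)-\delta_H(\mathbf z,\mathbf u')-\delta_H(\mathbf x_1,\mathbf u)+\delta_H(\mathbf x_1,\mathbf u'),$$

$$\mathbf z^*=\frac1{d(\ell-1)}\sum_{i=2}^{\ell}\big\{q^2(\mathbf z;\mathbf x_{2i-1},\mathbf x_{2i})-q^2(\mathbf z;\mathbf y_{2i-1},\mathbf y_{2i})\big\}.\tag{1}$$

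We assign $\mathbf z$ to class-1 if $\mathbf z^*$ is nearer to $\mathbf x_2^*$ than to $\mathbf y_2^*$.

**Theorem 1** *Assume (B1) and (B2), with $d/T$ converging to a limit in $(0,1)$. Suppose that the classes have the same one-dimensional marginals.*

*(a) If $n$ is bounded, then $\liminf\mathcal E_{n,d}>0$.*

*(b) If some two-dimensional marginals differ and $n\to\infty$, then the classifier based on (1) is perfect.*

All proofs are given in the Appendix.

## 3 A sharp threshold for differences of higher order

A *pattern* of length $k$ is a tuple $S$ of $k$ distinct integers. Let $P_{j,S}$ be the law of the $j$-th process at these times, and call $S$ *informative* if $P_{1,S}\ne P_{2,S}$. One training observation from each class has the law

$$R_S=P_{1,S}\otimes P_{2,S}\quad\text{on }(\mathcal A^2)^k .$$

Let $\mathcal R_k$ be the closure of the set of all such laws with length $k$.

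A tuple of columns can imitate $S$ while consisting of several pieces that lie far apart in time. Accordingly, a *decoy* $D$ is a partition of $\{1,\dots,k\}$ into $b(D)$ blocks, together with a law from $\mathcal R_{|B|}$ on each block $B$. We also write $D$ for the product of these laws. For $R\in\mathcal R_k$ and $\gamma>0$, define

$$v_R(\gamma)=\max_{\tau}\ \min_{D}\ \Big\{2-b(D)+\gamma\,\mathrm{KL}(\tau\|D)-2\gamma\,\mathrm{KL}(\tau\|R)\Big\},\tag{2}$$

where $\tau$ ranges over the probability measures on $(\mathcal A^2)^k$ and KL is the Kullback–Leibler divergence. Our constant is

$$\gamma^*=\inf\{\gamma>0:\ v_{R_S}(\gamma)>0\text{ for some informative pattern }S\}.\tag{3}$$

To interpret (2), take $n=\gamma\log d$ and consider the tuples of columns whose training rows have empirical distribution $\tau$. About $d^{\,1-\gamma \mathrm{KL}(\tau\|R_S)}$ of them are translates of $S$, and about $d^{\,b(D)-\gamma \mathrm{KL}(\tau\|D)}$ arise from the decoy $D$. So $v_{R_S}$ is the exponent of a squared signal-to-noise ratio.

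Let $W$ be the process with law $P_1\otimes P_2$. Write $H$ for entropy, and let

$$I=H(W_1)-\lim_{k\to\infty}k^{-1}H(W_1,\dots,W_k).$$

**Theorem 2** *Assume (B1) and (B2), and suppose that the classes have the same two-dimensional marginals. Then $0<\gamma^*\le1/I<\infty$, and the following hold.*

*(a) If $\limsup n/\log d<\gamma^*$, then $\mathcal E_{n,d}\to1/2$.*

*(b) There is a classifier, depending only on $\mathcal A$, $T$ and the data, whose misclassification probability tends to $0$ whenever $\liminf n/\log d>\gamma^*$.*

Part (b) uses only $d=T^{1-o(1)}$, so it also holds for $d=T$.

It is useful to have a dual form of (2). For a finitely supported probability vector $\alpha$ on decoys, let

$$b(\alpha)=\sum_D\alpha_Db(D),\qquad\Lambda_R(\alpha)=\log\sum_w\frac{R(w)^2}{\prod_DD(w)^{\alpha_D}}.$$

The expression in (2) is concave in $\tau$. The minimax theorem (Sion 1958) and the Gibbs variational formula therefore give

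$$v_R(\gamma)=\inf_\alpha\{2-b(\alpha)+\gamma\Lambda_R(\alpha)\}.\tag{4}$$

By Jensen's inequality, $\Lambda_R(\alpha)\ge\sum_D\alpha_D\mathrm{KL}(R\|D)\ge0$. Since $R$ is itself a decoy with one block, $2-k\le v_R(\gamma)\le1$.

## 4 The threshold in a family of examples

Fix $r\ge3$ and $0<\rho<1$. Let $U_t=(U_t^1,\dots,U_t^{r-1})$ consist of independent uniform signs. Let $\epsilon_t$ be further independent signs, with mean $\rho$ in class-1 and $-\rho$ in class-2. The variable at time $t$ is

$$\big(U_t,\ \epsilon_tU^1_{t+1}U^2_{t+2}\cdots U^{r-1}_{t+r-1}\big).\tag{5}$$

In both classes, any $r-1$ variables are independent and uniform. The classes differ on every window of $r$ consecutive times.

**Theorem 3** *Let $\varphi(s)=\log[\{(1+\rho)^{1+s}+(1-\rho)^{1+s}\}/2]$. For the classes in (5),*

$$\gamma^*=\inf_{h\in\{1,2,\dots\}}\ \sup_{0<s\le1}\ \frac{(h+r-2)s-1}{2h\,\varphi(s)},$$

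*where the term with index $h$ is the threshold of an interval of length $h+r-1$. As $\rho\to0$,*

$$\rho^2\gamma^*\to\frac{r-2}{r-1},$$

*and this limit is attained by intervals of length $(r-1)^2$.*

So the shortest informative pattern need not be the best one. For $r\ge4$, a single window ($h=1$) gives the limit $(\sqrt r-1)^2$. For $r=9$, this equals $4$, while the optimal value is $7/8$. Also, $I\sim\rho^2$ here, so the inequality $\gamma^*\le1/I$ can be strict.

## 5 Some discussions on related work

Sharp boundaries for classification with independent, sparsely informative variables were obtained by Ingster et al. (2009). The closest work on shuffled dependent data concerns the broken sample problem of DeGroot et al. (1971). Bai and Hsing (2005) and Jiao et al. (2025) determine when independent pairs, observed without their matching, can be distinguished from unrelated samples. Theorem 1(a) is an analogue of their impossibility results. Wang and Hu (2026) study the recovery of a matching among several views, and Bagaria et al. (2020) study the recovery of a hidden cycle from independent edge weights. In our problem, the columns do not split into independent groups, and neither hypothesis need be close to independence. To our knowledge, no sharp threshold was known in this setting.

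Several tools in the proofs are classical. The converse combines Lindeberg's replacement method, an expansion in the style of Tikhomirov (1980), the splitting of Markov chains (Nummelin 1978) and the Fock space identity for Poisson processes (Last and Penrose 2011). The classifier uses Appell polynomials (Giraitis and Surgailis 1986) and the method of types (Csiszár 1998). The optimal partitions in Lemma 1 are those of info-clustering (Chan et al. 2016). The main new step is Lemma 4, which shows that isolated pieces of a sequence hide a local perturbation of it with exactly the exponent (2).

## 6 Concluding remarks

For the processes considered here, a fixed training sample gives perfect classification only when the one-dimensional marginals differ. This limit applies to every classifier that lacks the order of the variables. Every other difference can be learned from a number of observations that is at most logarithmic in the dimension.

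Our converse uses the unrecorded times in (B2), and we have not proved it for $d=T$. We have also not treated continuous variables, or the case $n/\log d\to\gamma^*$. The classifier in Theorem 2(b) is not designed for fast computation.

## Appendix: Proofs and mathematical details

Constants may depend on $P_1$, $P_2$ and other fixed parameters, but not on $T$. We write $A\lesssim B$ if $A\le(\log T)^CB$ for large $T$. A quantity is *negligible* if it is $O(T^{-c})$ for every $c$. Put $m=\lceil\log^2T\rceil$, and note that $\log d\sim\log T$.

**Mixing.** Let $\Gamma$ and $\pi$ be the transition matrix and stationary law of the pair of independent hidden chains, and put $\psi(g)=\max_{y,y'}|\Gamma^g(y,y')/\pi(y')-1|$. This sequence is nonincreasing and decays exponentially. For two events separated by $g$ steps, the joint probability is within a factor $1\pm\psi(g)$ of the product.

Every sequence of patterns of length $k$ has a subsequence along which each gap is constant or diverges. Hence every member of $\mathcal R_k$ is a product of laws $R_J$, and by compactness all their probabilities exceed some $c_k>0$. The families $\mathcal R_k$ are closed under marginals, products and permutations of coordinates. The function $R\mapsto v_R(\gamma)$ is continuous on $\mathcal R_k$.

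**Independent recording.** For fixed $T$, $\mathcal E_{n,d}$ is nonincreasing in $n$ and $d$, since data can be discarded. We may therefore record each time independently with probability $\theta$. For impossibility we take $\theta=1-(T-d)/(2T)$, so that at least $d$ times are recorded with probability tending to one. For Theorem 2(b) we take $\theta=d/(2T)$, and the classifier keeps a binomial number of randomly chosen variables. In both cases, $\theta(1-\theta)=T^{-o(1)}$.

**Laws as power series.** The multiset $N$ of recorded columns in $\Omega=\mathcal A^{2n+1}$ is a sufficient statistic. For $\omega\in\Omega^k$, write $w$ for its training rows and $z$ for its test row. If the test case is from class-$j$, the columns $\xi_t$, $t\in S$, have the law

$$Q_S(\omega)=R_S^{\otimes n}(w)P_{j,S}(z).$$

We identify a signed measure on multisets with a power series in commuting symbols $[x]$, $x\in\Omega$. Multiplication corresponds to the union of independent multisets. The sum $\|\cdot\|$ of the absolute coefficients is a submultiplicative norm. Let $\bar Q_S=\sum_\omega Q_S(\omega)\prod_i[\omega_i]$. Let $G_a$, or $G^j_a$ when the class matters, be the law of the multiset recorded at times $1,\dots,a$, with $G_a=1$ for $a\le0$. Under independent recording, the optimal error is $\frac12-\frac14\|G_T^1-G_T^2\|$.

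**Lemma 1** *Under the assumptions of Theorem 2, $0<\gamma^*\le1/I<\infty$.*

*Proof of Lemma 1* Informative patterns have length $k\ge3$. The decoy with $k$ singleton blocks in (4) gives $v_{R_S}(\gamma)\le2-k+C\gamma k$, where $C$ does not depend on $k$. Hence $\gamma^*>0$. If $I=0$, both processes would be i.i.d. with the same marginal, so $I>0$.

Let $\gamma I>1$. For a partition $\Pi$ of a finite set $V\subset\mathbb Z$, put $\mathcal C(\Pi)=\sum_{B\in\Pi}H(W_B)-H(W_V)$. Call $V$ *solid* if $\gamma\mathcal C(\Pi)\ge|\Pi|-1$ for every $\Pi$. A decoy with partition $\Pi$ has $\mathrm{KL}(R_V\|D)\ge\mathcal C(\Pi)$. So the choice $\tau=R_V$ in (2) gives $v_{R_V}(\gamma)\ge1$ for solid $V$. It remains to find an informative solid set.

For any finite $V$, choose a partition that maximizes $|\Pi|-\gamma\mathcal C(\Pi)$ and has the fewest blocks among the maximizers. Its blocks are solid, since otherwise a refinement would be better. Every solid subset of $V$ lies in one block. Indeed, if it met $c\ge2$ blocks, merging them would reduce $\gamma\mathcal C$ by at least $c-1$, by the data processing inequality.

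It follows that the union of two intersecting solid sets is solid. Hence lying in a common solid set is an equivalence relation on $\mathbb Z$, and each finite subset of a class lies in a solid set. The relation is translation invariant. Its classes are not singletons, because the partition of $\{1,\dots,k\}$ into singletons has value $k(1-\gamma I+o(1))$, while the trivial partition has value $1$. So the classes are the cosets of $g\mathbb Z$ for some $g\ge1$.

Take one solid set from each coset. The optimal partition of their union consists of these sets, so its $\mathcal C$ is at most $(g-1)/\gamma$. The same bound then holds for the partition of any finite set by cosets. Replacing that set by $p$ translates by widely separated multiples of $g$ multiplies $\mathcal C$ by $p$ in the limit. Thus $\mathcal C=0$, and the cosets are independent in both classes. As $P_1\ne P_2$, some finite subset of $g\mathbb Z$ is informative, and so is a solid set containing it. □

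**Lemma 2** *Under the assumptions of Theorem 2, let $\gamma<\gamma^*$. Then*

*(i) $\sup_{R\in\mathcal R_k}v_R(\gamma)\to-\infty$ as $k\to\infty$;*

*(ii) for each $k$, the supremum of $v_{R_S}(\gamma)$ over informative patterns of length $k$ is negative.*

*Proof of Lemma 2* By Lemma 1, $\gamma I<1$. Let $L_S$ be the density of $R_S$ with respect to the product of its one-dimensional marginals. The chain rule for entropy gives

$$E\log L_S\le(|S|-1)I,\tag{6}$$

where expectations are under $R_S$. This bound passes to the closure.

(i) Put weight $s$ on the singleton decoy and $1-s$ on $R_S$ in (4). This gives

$$v_{R_S}(\gamma)\le1-s(k-1)+\gamma\log EL_S^s.$$

Take a large integer $\ell$, and put $s=\ell^{-2}$ and $g=\lceil\sqrt\ell\rceil$. If $|B|\le\ell$, then $\log L_B\le C\ell$ and $P(L_B<e^{-y})\le e^{-y}$. From (6) and the inequality $e^x\le1+x+x^2$ for $x\le1$, we get $\log EL_B^s\le s\ell I+Cs^2\ell^2$.

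Sort $S$, split it into $p=\lceil k/\ell\rceil$ consecutive groups of at most $\ell$ times, and discard the first $g$ times of each group. The remaining sets $B_i$ are at least $g$ apart, so their joint law is at most $\{1+\psi(g)\}^p$ times the product law. Consequently $L_S\le[C^g\{1+\psi(g)\}]^p\prod_iL_{B_i}$, and

$$\log EL_S^s\le p\{Cgs+2\psi(g)+s\ell I+Cs^2\ell^2\}=ps\ell\,\{I+o(1)\},$$

where the $o(1)$ term depends only on $\ell$. Fixing a large $\ell$ proves (i).

(ii) By compactness, it suffices to show that $v_R(\gamma)<0$ for each limit $R$ of laws of informative patterns of length $k\ge3$. Take $\gamma<\gamma'<\gamma^*$. Then $v_R(\gamma')\le0$. Let $\alpha_i$ be a minimizing sequence in (4) at $\gamma'$. If $\limsup\Lambda_R(\alpha_i)>0$, then $v_R(\gamma)<0$.

Otherwise, $\Lambda_R(\alpha_i)\to0$ and $\liminf b(\alpha_i)\ge2$. Then $\alpha_i$ eventually gives weight at least $1/k$ to decoys with two or more blocks, and some of these satisfy $\mathrm{KL}(R\|D)\to0$. So $R=R_A\otimes R_{A^c}$ for a nontrivial split of the coordinates, and we may assume $|A|\ge2$.

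Give weight $1-s$ to this decoy with two blocks, and weight $s$ to the decoy obtained by splitting $A$ into singletons. By (4) and (6),

$$v_R(\gamma)\le-s(|A|-1)(1-\gamma I)+O(s^2),$$

which is negative for small $s$. □

In the next two lemmas, $G$ denotes $G_a^j$ for either $j$ and any $T/3\le a\le T$, possibly conditioned on the hidden states of all rows at time $a$. The bounds are uniform in these choices. A *template* is a nonempty subset $J$ of $\{0,\dots,L\}$.

**Lemma 3** *Fix $L$ with $\psi(L)<1$, and put*

$$\beta=\Big[\frac{\{1-\psi(L)\}^2}{1+\psi(L)}\Big]^{2n+1}\{\theta(1-\theta)\}^{3L}.$$

*There are a constant $c>0$ and a probability law $G'$ such that, with $M=\lfloor c\beta T\rfloor$,*

$$\Big\|G-G'\prod_J\Big(\frac{1+\bar Q_J}2\Big)^M\Big\|=O(e^{-M/4}).$$

*Proof of Lemma 3* Call the multiples of $3L$ in $[1,T/4]$ anchors. Condition on all hidden states and recording indicators outside the open intervals between consecutive anchors. By the Markov property, these intervals are independent. Assign a fixed positive fraction of them to each template $J$, placing $J$ in the middle third.

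In each row, the conditional law at the times of $J$ is at least $\{1-\psi(L)\}^2/\{1+\psi(L)\}$ times the stationary law. The events that nothing in the interval is recorded, and that exactly $J$ is recorded, are disjoint. Each has probability at least $\{\theta(1-\theta)\}^{3L}$. So the law of the multiset from this interval dominates $\beta(1+\bar Q_J)/2$.

We may therefore draw it from $(1+\bar Q_J)/2$ with probability $\beta$, and from a residual law otherwise, independently over intervals. By Chernoff's bound, the first alternative occurs at least $M$ times for every $J$, except with probability $O(e^{-M/4})$. The first $M$ such draws for each $J$ are independent of all the remaining columns. □

**Lemma 4** *Fix $\gamma,\varepsilon>0$ and $k$, and let $n=\lfloor\gamma\log T\rfloor$. For large $T$, every $R\in\mathcal R_k$ and every function $q$ on $\Omega^k$ with $0\le q(\omega)\le R^{\otimes n}(w)$ satisfy*

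$$\Big\|G\sum_\omega q(\omega)\prod_{i=1}^k([\omega_i]-1)\Big\|\le T^{\,v_R(\gamma)/2-1+\varepsilon}.$$

*Proof of Lemma 4* Let $\eta>0$ be small. Choose $L$ so large that $\beta\ge T^{-2\gamma\eta-o(1)}$. By compactness, we may also require that every law in $\mathcal R_i$, $i\le k$, is within a factor $e^{\pm\eta}$ of $R_J$ for some ordered template $J$.

Put $p=\lceil\eta\log T\rceil$. The law $\{(1+\bar Q_J)/2\}^p$ dominates $2^{-p}\sum_{i=0}^p\bar Q_J^{\,i}$. So, with probability $2^{-p}$, it can be drawn as a union of independent $\bar Q_J$-multisets whose number is Poisson(1), conditioned to be at most $p$. This conditioning has a negligible effect, since $1/p!$ is negligible.

Group the factors in Lemma 3 into batches of $p$, and apply Chernoff's bound again. Up to a negligible error, $G$ is then a probability law multiplied by

$$Z=\prod_J\exp\{\lambda(\bar Q_J-1)\},\qquad\lambda=\lfloor T^{1-(2\gamma+2)\eta}\rfloor .$$

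It suffices to prove the bound with $Z$ in place of $G$. Note that $Z$ is the law of the union of a Poisson process of clusters, with intensity $\lambda Q_J$ for each template $J$.

For a Poisson process $\zeta$ with intensity $\nu$ and a bounded function $F$, put $\nabla_cF(\zeta)=F(\zeta+\delta_c)-F(\zeta)$. Last and Penrose (2011) prove that

$$EF(\zeta)^2=\sum_{b\ge0}\frac1{b!}\int\big\{E\nabla_{c_1}\cdots\nabla_{c_b}F(\zeta)\big\}^2\,d\nu^{\otimes b}.\tag{7}$$

Let $|F|\le1$ be a function on multisets, and let $f(\omega)$ be its integral against $Z\prod_i([\omega_i]-1)$. Consider a decoy with $b$ blocks $B$, whose factors are the laws of ordered templates $J_B$. In each block, write

$$\prod_{i\in B}([\omega_i]-1)=\sum_{\emptyset\ne A\subseteq B}(-1)^{|B\setminus A|}\Big(\prod_{i\in A}[\omega_i]-1\Big).$$

Each bracket on the right acts as $\nabla_c$ for the cluster $c=\omega_A$. The marginal of $Q_{J_B}$ on $A$ is again the law of a template. Hence (7) gives

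$$\sum_\omega\lambda^b\prod_BQ_{J_B}(\omega_B)\,f(\omega)^2\le C.$$

There are finitely many such decoys, and the probabilities of the test row are bounded below. Adding the inequalities and using the choice of $L$, we obtain

$$\sum_\omega\mathcal M(\omega)f(\omega)^2\le T^{C'\eta},\qquad\text{where}\quad\mathcal M(\omega)=\max_DT^{b(D)}D^{\otimes n}(w).\tag{8}$$

Here the maximum is over all decoys, and $C'$ depends only on $k$ and $\gamma$.

The words $w$ with empirical distribution $\tau$ number at most $e^{nH(\tau)}$, and each $D^{\otimes n}$ is constant on them. So their contribution to $\sum_\omega q(\omega)^2/\mathcal M(\omega)$ is at most

$$C\min_DT^{-b(D)}\exp\big[n\{\mathrm{KL}(\tau\|D)-2\mathrm{KL}(\tau\|R)\}\big]\le CT^{v_R(\gamma)-2}.$$

There are $n^{O(1)}$ possible values of $\tau$. By the Cauchy–Schwarz inequality and (8), $(\sum_\omega qf)^2\lesssim T^{v_R(\gamma)-2+C'\eta}$. Take the supremum over $F$, and choose $\eta$ small. □

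*Proof of Theorem 1* (a) We may fix $n$. Then $\beta$ in Lemma 3 is bounded below. Keeping only the template $\{0\}$, we get $\|G_T^j-Z_0G_j'\|\to0$. Here $Z_0=\{(1+\bar Q_{\{0\}})/2\}^M$ is a multinomial law with $M\asymp T$, and it is the same for both classes.

In both classes, the vector of column counts is $T\theta Q_{\{0\}}+O_P(\sqrt T)$. So independent draws from $G_1'$ and $G_2'$ differ by $O_P(\sqrt T)$. By the local limit theorem for the multinomial law, two translates of $Z_0$ at distance at most $C\sqrt T$ have a common mass bounded away from zero. Thus $\limsup\|G_T^1-G_T^2\|<2$.

(b) Condition on the times. Encode each letter by its indicator vector, and let $\phi(\mathbf z)$ be the encoded observation, with dispersion matrix $\Sigma_j$ in class-$j$. Put $\mathbf a=\phi(\mathbf z)-\phi(\mathbf x_1)$, so that $q(\mathbf z;\mathbf u,\mathbf u')=-\mathbf a^T\{\phi(\mathbf u)-\phi(\mathbf u')\}$.

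By exponential mixing, covariances and fourth cumulants are absolutely summable. Hence $E(q^4\mid\mathbf a)=O(d^2)$, and

$$\mathbf z^*=2\mathbf a^T(\Sigma_1-\Sigma_2)\mathbf a/d+O_P(n^{-1/2}).$$

The vector $\mathbf a$ is centered, and the same summability shows that the quadratic form has variance $O(d)$. So, for $\mathbf z$ from class-$j$,

$$\mathbf z^*=2\,\mathrm{tr}\{(\Sigma_1-\Sigma_2)(\Sigma_1+\Sigma_j)\}/d+o_P(1).$$

This also applies to $\mathbf x_2^*$ and $\mathbf y_2^*$. The two centers differ by $2\,\mathrm{tr}\{(\Sigma_1-\Sigma_2)^2\}/d$. With probability tending to one, at least $cd$ pairs of recorded times are at an informative lag, and then this difference is bounded away from zero. □

*Proof of Theorem 2(a)* We may take $n=\lfloor\gamma\log T\rfloor$ with $\gamma<\gamma^*$. We shorten a sequence of one class and lengthen an independent sequence of the other, one time point at a time. With $E_a=G_{a+1}-G_a$,

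$$G_T^1-G_T^2=\sum_{a+b=T-1}\big(E_a^1G_b^2-G_a^1E_b^2\big).\tag{9}$$

*Step 1: expansion of one increment.* Let $Y_t=[\xi_t]-1$ if $t\ge1$ is recorded, and $Y_t=0$ otherwise. Put

$$Y_S=\prod_{t\in S}Y_t,\qquad\mu_S=EY_S,\qquad\Theta_a=\prod_{t\le a}(1+Y_t).$$

Then $G_a=E\Theta_a$ and $E_a=E(Y_{a+1}\Theta_a)$. For sets of positive times, $\mu_S$ is invariant under translation and $\|\mu_S\|\le2^{|S|}$. It is the same in both classes unless $S$ is informative.

Fix an integer $K\ge2$, to be chosen below. Repeated use of the identity $\Theta_{s-1}=\Theta_{s-m-1}+\sum_{t=s-m}^{s-1}Y_t\Theta_{t-1}$ gives

$$Y_{a+1}\Theta_a=\sum_{|S|<K}Y_S\Theta_{\min S-m-1}+\sum_{|S|=K}Y_S\Theta_{\min S-1}.$$

Here $S$ ranges over the sets of positive integers with maximum $a+1$ and consecutive gaps at most $m$. In the first sum, the two factors are independent up to the negligible error $O(n\psi(m))$. So, up to a negligible error,

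$$E_a=\sum_{|S|<K}\mu_S\,G_{a-\mathrm{diam}\,S-m}+\sum_{|S|=K}\varrho_S,\qquad\varrho_S=E(Y_S\Theta_{\min S-1}).\tag{10}$$

*Step 2: a common factor.* Let $a\ge2K^2m$. In a term $\mu_{S_1}\cdots\mu_{S_p}G_{a-h}$ with $\sum_i|S_i|<K$, substitute $G_{a-h}=G_a-\sum_{i=1}^hE_{a-i}$, and expand each $E_{a-i}$ by (10). Repeat this for the new terms. Each round raises the total size, and lowers the index by at most $Km$. So the procedure stops within $K$ rounds, without reaching the start of the sequence. It gives

$$E_a=\Phi(\mu)G_a+\text{remainder}+\text{negligible error}.\tag{11}$$

Here $\Phi$ is a signed sum of $m^{O(1)}$ monomials in the $\mu_S$, each of total size less than $K$. Its coefficients depend neither on $a$ nor on the class. The remainder is a signed sum of $m^{O(1)}$ terms of two kinds:

* $\mu_{S_1}\cdots\mu_{S_p}G_{a'}$, with $K\le\sum_i|S_i|<2K$;
* $\mu_{S_1}\cdots\mu_{S_p}\varrho_S$, with $p\ge0$, $\sum_i|S_i|<K$ and $|S|=K$.

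In these terms, $a'$ and $\min S$ are $a-O(m)$.

*Step 3: the remainder.* Insert (11) for both increments in a summand of (9) with $a,b\ge2K^2m$. Every resulting term involves a sequence of length at least $T/3$, to which Lemma 4 applies. For a term of the first kind, we use that lemma with $R=R_{S_1}\otimes\cdots\otimes R_{S_p}$.

For a term of the second kind, condition on the hidden states at time $\min S-1$. The factors $Y_S$ and $\Theta_{\min S-1}$ become independent. The conditional law of the columns in $S$ is at most $C_0^nR_S^{\otimes n}(w)$, where $C_0=1/\min\pi$. So Lemma 4 applies with the extra factor $C_0^n\le T^{\gamma\log C_0}$.

By Lemma 2(i), we can choose $K$ so that $v_R(\gamma)\le-2-2\gamma\log C_0$ on $\mathcal R_k$ for all $k\ge K$. The remainders in each summand of (9) then have total norm $\lesssim T^{-2+\varepsilon}$.

*Step 4: the main term.* What is left of the summand is $\{\Phi(\mu^1)-\Phi(\mu^2)\}G_a^1G_b^2$. Every monomial that does not cancel contains a factor $\mu_S^j$ with $S$ informative and $|S|<K$. By Lemma 2(ii), there is $\delta\in(0,1/4)$ such that $v_{R_S}(\gamma)\le-4\delta$ for all these $S$. Lemma 4 with $\varepsilon=\delta$ shows that the main term has norm $\lesssim T^{-1-\delta}$.

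Finally, $O(m)$ summands of (9) have $\min(a,b)<2K^2m$. For these, use (10) once, together with Lemma 4 and the bound $v_R\le1$. Each has norm $\lesssim T^{-1/2+\delta}$. Adding all the summands gives $\|G_T^1-G_T^2\|\lesssim T^{-\delta}$. □

*Proof of Theorem 2(b)* By (3), there are $\gamma<\liminf n/\log T$ and an informative pattern $S$, of length $k_0$, with $v=v_{R_S}(\gamma)>0$. In Steps 1–3, we use only $\lfloor\gamma\log T\rfloor$ observations from each class, call this number $n$, and treat $P_1,P_2$ as known.

*Step 1: cumulants.* For $u\in\mathbb R^\Omega$, write $(1+u)^N=\prod_{x\in N}(1+u_x)$ and $F_j(u)=\log E_j(1+u)^N$, where $E_j$ now denotes expectation when the test case is from class-$j$. Let $\partial_\omega$ denote differentiation with respect to $u_{\omega_1},\dots,u_{\omega_k}$ at $u=0$. The moment–cumulant formula gives

$$\kappa_j(\omega):=\partial_\omega F_j=\sum_{t\in\{1,\dots,T\}^k}\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{B\in\Pi}p_{t_B}(\omega_B).\tag{12}$$

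Here $\Pi$ ranges over the partitions of $\{1,\dots,k\}$, and $p_{t_B}=\theta^{|B|}Q_{t_B}$ if the times in $t_B$ are distinct, while $p_{t_B}=0$ otherwise.

Call $t$ *local* if its sorted entries have no gap exceeding $m$. There are $O(Tm^{k-1})$ local tuples. The inner sum in (12) vanishes if the $p$'s factor across a split of $t$, so the other tuples contribute negligibly. Each local term is a bounded multiple of a law whose training part is $R^{\otimes n}$ for some $R\in\mathcal R_k$. It follows that, for each fixed $i\ge0$,

$$\sum_{\omega'\in\Omega^i}|\kappa_j(\omega,\omega')|\lesssim T\max_{R\in\mathcal R_k}R^{\otimes n}(w).\tag{13}$$

With $\mathcal M$ as in (8), put

$$\Delta=\kappa_1-\kappa_2,\qquad \mathcal H_k=\sum_{\Omega^k}\Delta^2/\mathcal M,\qquad\|g\|_{\mathcal M}^2=\sum_{\Omega^k}g^2\mathcal M.$$

*Step 2: the signal.* Let $\tau$ attain the maximum in (2) for $R_S$, and put $\sigma=\gamma\mathrm{KL}(\tau\|R_S)$. Then

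$$\gamma\mathrm{KL}(\tau\|D)\ge2\sigma+v+b(D)-2\quad\text{for every decoy }D.\tag{14}$$

Choose $a\in\mathcal A^{k_0}$ with $P_{1,S}(a)\ne P_{2,S}(a)$, and empirical distributions $\tau_n\to\tau$ with denominator $n-1$. Let $A_n$ be the event that the training pairs numbered $2,\dots,n$ have empirical distribution $\tau_n$. Writing $x_1,y_1$ for the first pair of training rows of $\omega$, define

$$g_0(\omega)=1_{A_n}\big(1\{x_1=a\}-1\{y_1=a\}\big)1\{z=a\}.$$

By the method of types, $A_n$ has probability $T^{-\gamma \mathrm{KL}(\tau\|R)+o(1)}$ under $R^{\otimes n}$, uniformly over $\mathcal R_{k_0}$.

Compute $\sum g_0\Delta$ from (12). For a tuple $t$ of distinct times, the partition with one block contributes

$$\theta^{k_0}R_t^{\otimes n}(A_n)\{P_{1,t}(a)-P_{2,t}(a)\}^2\ge0.$$

The translates of $S$ alone give $T^{1-\sigma-o(1)}$. By (14), the other partitions of all local tuples contribute at most $T^{1-2\sigma-v+o(1)}$ in absolute value. Again by (14), $\|g_0\|_{\mathcal M}^2\le T^{2-2\sigma-v+o(1)}$. The Cauchy–Schwarz inequality now gives $\mathcal H_{k_0}\ge T^{v-o(1)}$.

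*Step 3: the statistic.* For $g$ on $\Omega^k$, define the Appell polynomial

$$\mathcal W_j(g)=\sum_\omega g(\omega)\,\partial_\omega\big\{(1+u)^Ne^{-F_j(u)}\big\}.$$

Under class-$j$, it has mean zero and second moment $\sum_{\omega,\omega'}g(\omega)g(\omega')\mathcal K(\omega,\omega')$, where

$$\mathcal K(\omega,\omega')=\partial_\omega\partial'_{\omega'}\exp\{F_j(u+u'+uu')-F_j(u)-F_j(u')\}.$$

The exponent vanishes when $u=0$ or $u'=0$. So $\mathcal K$ is a bounded sum of products of mixed derivatives of the exponent, each involving a nonempty block $\omega_B$ and a nonempty block $\omega'_{B'}$. Such a derivative is a sum over partial matchings of equal entries of the two blocks. Its summands are the values of $\kappa_j$ at $\omega_B$ together with the unmatched entries of $\omega'_{B'}$.

By (13), $\sum_{\omega'}|\mathcal K(\omega,\omega')|\lesssim\mathcal M(\omega)$. Since $\mathcal K$ is symmetric, it follows that

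$$E_j\mathcal W_j(g)^2\lesssim\|g\|_{\mathcal M}^2.\tag{15}$$

Next, write $e^{-F_2}=e^{-F_1}e^{F_1-F_2}$. Leibniz's rule gives

$$\mathcal W_2(g)=g_\emptyset+\sum_{\emptyset\ne A\subseteq\{1,\dots,k\}}\mathcal W_1(g_A),\qquad g_A(\omega_A)=\sum_{\omega_{A^c}}g(\omega)\sum_{\Pi\text{ of }A^c}\ \prod_{B\in\Pi}\Delta(\omega_B).$$

Put $\delta_i=(v/2)(2k_0)^{i-k_0}$, and let $k\le k_0$ be the smallest index with $\mathcal H_k\ge T^{\delta_k}$. Any product of at most $k_0$ numbers $\mathcal H_i$ with $i<k$ is at most $T^{\delta_k/2}$. Also, $\mathcal M(\omega)\ge\prod_B\mathcal M(\omega_B)$ for every partition. So the Cauchy–Schwarz inequality shows that $|g_\emptyset-\sum g\Delta|$ and all the norms $\|g_A\|_{\mathcal M}$ with $A\ne\emptyset$ are $O(T^{\delta_k/4}\|g\|_{\mathcal M})$.

Divide $\Omega^k$ into *cells* according to the test row and the empirical distribution of the training pairs. There are $n^{O(1)}$ cells, and $\Delta$ and $\mathcal M$ are constant on each. So the indicator $g$ of some cell satisfies $T^{\delta_k/2}\|g\|_{\mathcal M}\lesssim|\sum g\Delta|$.

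For this $g$, the means of $\mathcal W_2(g)/\|g\|_{\mathcal M}$ in the two classes differ by at least $T^{\delta_k/2-o(1)}$. By (15), both standard deviations are at most $T^{\delta_k/4+o(1)}$. Chebyshev's inequality shows that thresholding $\mathcal W_2(g)$ midway between its means gives a perfect classifier. This remains true if only local tuples are kept in (12), since the statistic then changes negligibly.

*Step 4: unknown processes.* Return to the full training sample, and set aside $n_0=\lfloor\sqrt{\log T}\rfloor$ observations from each class. Let $p=p(T)\to\infty$ slowly. Consider all rules that threshold $\pm\mathcal W_2(g)$, computed from local tuples, over the following choices:

* the number of remaining training pairs used, which is at most $\log^2T$;
* a length $k\le p$ and a cell;
* two hidden chains with at most $p$ states, and their maps into $\mathcal A$;
* a real threshold.

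For large $T$, this family contains the rule of Step 3.

For fixed data and fixed discrete choices, the statistic minus the threshold is a polynomial of degree $O(p^2\log^4T)$ in $O(p^2)$ real parameters. These are the transition probabilities, the stationary probabilities and the threshold. By Warren's bound, $s$ polynomials of degree at most $h$ in $i\le s$ variables have at most $(8ehs/i)^i$ sign vectors (see Goldberg and Jerrum 1995). The logarithm of the number of discrete choices is $O(|\mathcal A|^{2p}\log\log T)$.

Hence, if $p$ grows slowly enough, the family labels any $4n_0$ points in at most $e^{o(n_0)}$ ways. Given the times and the remaining training sample, the observations set aside are independent draws from their classes. By the Vapnik–Chervonenkis inequality, their empirical errors approximate the conditional misclassification probabilities uniformly over the family, with error $o_P(1)$. A rule with the smallest empirical error is therefore perfect, and it does not use $P_1$ or $P_2$. □

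*Proof of Theorem 3* The sign $\epsilon_t$ is a product $\chi_t$ of $r$ observed signs, one from each time in the window $\{t,\dots,t+r-1\}$. Each $U_s^i$ enters only one such product. So the density of $P_{j,S}$ with respect to the uniform law is $\prod(1\pm\rho\chi_t)$, taken over the windows contained in $S$.

Suppose that $S$ has length $k$ and contains $h$ windows. It is informative exactly when $h\ge1$, and then $k\ge h+r-1$. Let $\alpha_s$ put weight $s$ on the singleton decoy and $1-s$ on $R_S$. Then $\Lambda(\alpha_s)=2h\varphi(s)$, and

$$v_{R_S}(\gamma)\le\min_{0\le s\le1}\{1-s(k-1)+2\gamma h\varphi(s)\}.\tag{16}$$

We show that equality holds for an interval, where $k=h+r-1$. The density of a decoy $D$ is also a product over its own windows, which are ordered $r$-tuples of coordinates. Suppose that $h_D$ of them are windows of $S$.

If $h_D\ge1$, these windows join enough coordinates to force $b(D)\le k-(r-1)-(h_D-1)=h-h_D+1$. If $h_D=0$, then $b(D)\le k$. In both cases, $b(D)-1\le(k-1)(1-h_D/h)$. Given $\alpha$, put $s=\sum_D\alpha_D(1-h_D/h)$. Then $b(\alpha)\le b(\alpha_s)$.

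Let $\tau$ have density proportional to $L_S^{1+s}$ with respect to the uniform law. The product of signs for a window of $D$ contains the last sign of exactly one variable. So it is not a product of the $\chi_t$ of $S$, unless the window belongs to $S$. Any other window therefore has a uniform product under $\tau$, and its contribution $-\log(1-\rho^2)$ to $\mathrm{KL}(\tau\|D)$ is positive. The windows of $S$ contribute equally to one another. Hence

$$\sum_D\alpha_D\mathrm{KL}(\tau\|D)\ge\sum_D(\alpha_s)_D\mathrm{KL}(\tau\|D).$$

Since $\tau$ is the maximizer in the Gibbs formula for $\Lambda(\alpha_s)$, we get $\Lambda(\alpha)\ge\Lambda(\alpha_s)$. This proves equality in (16) for intervals, and the formula for $\gamma^*$ follows.

As $\rho\to0$, $2\varphi(s)/\{\rho^2s(1+s)\}\to1$ uniformly on $(0,1]$. So

$$\rho^2\gamma^*\to\inf_h\sup_sf_h(s),\qquad f_h(s)=\frac{(h+r-2)s-1}{hs(1+s)}.$$

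For every $h$, $f_h(1/(r-2))=(r-2)/(r-1)$. The derivative of $f_h$ has the sign of $1+2s-(h+r-2)s^2$. So $s=1/(r-2)$ is the maximizer when $h=(r-1)(r-2)$, and the corresponding interval has length $(r-1)^2$. □
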